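# A quadratic quantum speedup in precision for learning mixtures of k arbitrary Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm that learns any mixture of $k$ nondegenerate Gaussians in $\mathbb R^d$ to total variation distance $\varepsilon$, using $C_k d^{O(k)}\,\widetilde O(1/\varepsilon)$ queries to a sufficiently large i.i.d. dataset. Here $C_k$ depends only on $k$. Classical algorithms must read $\Omega(1/\varepsilon^2)$ points. The algorithm needs no initial guess and no assumption on separation, weights or condition numbers. If the means, covariances and inverse covariances are bounded by a known $e^B$, the running time is also $C_kd^{O(k)}\,\widetilde O(B/\varepsilon)$ in a real-arithmetic model, with output a sum of Gaussians times polynomials. We also prove that $d^{\Omega(k)}/\varepsilon$ queries are necessary when $k\ge2$ is fixed, $d$ is large and $\varepsilon\le d^{-k}$.

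## 1 Introduction

Kerenidis, Luongo and Prakash [1] asked whether quantum access to a dataset helps to fit a Gaussian mixture model (GMM). Their Quantum Expectation-Maximization (QEM) algorithm approximates one EM iteration in time polylogarithmic in the number of data points. This leaves open whether the learning problem itself becomes easier. EM may stop at a poor local optimum, the cost of an iteration grows polynomially with several condition numbers, and a classical algorithm can also avoid reading the whole dataset by subsampling it.

The natural benchmark is therefore the classical sample complexity, which is $\widetilde\Theta(kd^2/\varepsilon^2)$ for total variation error $\varepsilon$ [2]. Amplitude estimation reduces $1/\varepsilon^2$ to $1/\varepsilon$ for a single average. To carry this gain over to a whole mixture, one must recover its density from few averages while losing *no power of $\varepsilon$*. This must hold when components nearly coincide, and also when a very thin component of weight about $\varepsilon$ lies hidden under the others. We show that it can be done.

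**Result** (see Theorems 4.6 and 5.2). *Suppose we have quantum access to sufficiently many i.i.d. points from a mixture $p$ of $k$ Gaussians with positive definite covariances in $\mathbb R^d$, $d\ge2$.*

1. *A $k$-component GMM within total variation distance $\varepsilon$ of $p$ can be found with*
$$C_k\,d^{O(k)}\,\frac{\log^2(1/\varepsilon)}{\varepsilon}$$
*queries and unrestricted classical computation.*
2. *Given $B\ge2$ such that $\|\mu_j\|,\|\Sigma_j\|,\|\Sigma_j^{-1}\|\le e^B$ for all $j$, it suffices to make $T=C_kd^{O(k)}B\log B/\varepsilon$ queries. An explicit function $\varepsilon$-close to $p$ in $L^1$ is then found in time $T\cdot\mathrm{polylog}(1/\varepsilon)$.*
3. *For $k\ge2$, with $d$ large and $\varepsilon$ small in terms of $k$, every quantum algorithm needs*
$$c_k\min\left\{\frac{d^{(k-1)/8}}{\varepsilon},\ \frac1{\varepsilon^2\log^2(1/\varepsilon)}\right\}$$
*queries, even when $B$ depends only on $k$.*

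For fixed $k$, $d$ and $B$, part 2 gives a quadratic speedup, up to logarithms, over every classical algorithm. It accounts for the whole learning task, and its dependence on condition numbers is logarithmic. Part 3 shows that the $1/\varepsilon$ scaling is optimal and that it cannot be had without a factor $d^{\Omega(k)}$. This holds even with unlimited computation, although classical sample complexity has no such factor.

Section 2 collects standard tools. Section 3 proves the moment inequality on which the algorithm rests. Section 4 gives the algorithm, and Section 5 the lower bound. Initialization is treated in the Supplementary Material.

### 1.1 Related work

The quantum algorithms of [1, 3] for EM and of [4] for $k$-means bound the cost of one iteration. Multivariate quantum mean estimation [5] gives $1/\varepsilon$ scaling for a prescribed vector of statistics. We know of no earlier algorithm that learns general mixtures with $o(1/\varepsilon^2)$ queries.

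Classically, polynomial time for fixed $k$ was achieved in [6, 7, 8]. The algorithm of [9] takes time $d^{O(k)}(1/\varepsilon)^{O_k(1)}$, and that of [10] takes time $d^{\mathrm{poly}(1/w_{\min})\log(1/\varepsilon)}$, where $w_{\min}$ is the smallest weight. A generic quadratic speedup of these bounds would not reach $1/\varepsilon$.

The closest work in technique is by Liu and Moitra [11]. They obtain nearly linear error in robust learning, assuming that the weights are bounded below and the variances are bounded above and below. We borrow their annihilating differential operator, and their plan of correcting rough component estimates by polynomials, which also appears in [10].

The separation of scales in Section 3 is in the spirit of Heinrich and Kahn [12]. Related inverse inequalities for location-scale mixtures are studied in [13, 14], and we claim no priority for the exponent in ours. We need a form that is linear in the weight and allows the other means to be unbounded.

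We also adapt Gaussian reweighting [15], annealing and recursive preconditioning [16, 17], and the Lewis-weight iteration [18]. The lower bound applies Zhandry's recording method [19] to the moment-matching mixtures of Diakonikolas, Kane and Stewart [20].

## 2 Preliminaries

We write $p=\sum_{j\le k}w_jG_j$ with $G_j=\mathcal N(\mu_j,\Sigma_j)$, and identify distributions with their densities. Positive constants $C,c$ are absolute, while $C_k,c_k$ depend only on $k$. The letter $K$ denotes a quantity of the form $C_kd^{O(k)}$. All of these may change between occurrences. We fix
$$m=4k-2,\qquad D=m+4^k .$$
For a parameter $\theta=(\mu,\Sigma)$, let $\|\theta\|=\|\mu\|_2+\|\Sigma\|_F$, and let $\|\theta\|_\infty$ be its largest absolute entry. Thus $\|\theta\|\le2d\|\theta\|_\infty$.

**Definition 1 (Quantum access).** The dataset consists of independent rows $x_1,\dots,x_n\sim p$. A query applies $|i\rangle|z\rangle\mapsto|i\rangle|z+x_i\rangle$, its inverse, or a controlled version.

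In the algorithms, real arithmetic, elementary functions and coherent generation of a standard normal variable have unit cost. Matrix operations have polynomial cost, and we do not track rounding. The lower bound holds at any precision of the stored rows.

A *statistical query of tolerance $\delta$* asks for $\mathbb E_pg$ to within $\delta$, for a function $g$ with $|g|\le1$.

**Lemma 2.1 (Statistical queries).** *If $n\ge CM\log(2M)/\delta^2$, then $M$ adaptive statistical queries of tolerance $\delta$ can all be answered, with probability $0.99$, using $O(M\log(2M)/\delta)$ quantum queries and function evaluations.*

*Proof.* Give each statistical query a fresh block of $O(\log(2M)/\delta^2)$ rows. By Hoeffding's inequality the block average is within $\delta/2$ of the expectation. Amplitude estimation [21], followed by a median, finds that average to within $\delta/2$. Make each step fail with probability at most $1/(200M)$. ∎

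We use three further published results.

**Theorem 2.2 (Mean estimation [22]).** *Given a circuit sampling a real variable of variance at most $1$, its mean can be estimated to within $\delta$, with failure probability $\gamma$, by $O(\log(1/\gamma)/\delta)$ coherent uses of the circuit.*

**Theorem 2.3 (Sign changes [6]).** *A real linear combination of $h$ univariate Gaussian densities changes sign at most $2h-2$ times.*

The statement for repeated variances follows from the one for distinct variances by perturbation.

**Theorem 2.4 (Polynomial systems [23]).** *Consider a feasible system of polynomial inequalities of fixed size and degree, with $L$-bit rational coefficients and a bounded solution set. A solution can be approximated to within $2^{-L}$ in time $O(L^C)$.*

Finally, for nondegenerate Gaussians define
$$\rho(G,G')=\sup_{\ell\ne0\text{ affine}}\left|\log\frac{\mathbb E_G\ell^2}{\mathbb E_{G'}\ell^2}\right| .$$
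This is an affine-invariant metric, computable from the eigenvalues of a matrix of order $d+1$.

**Claim 2.5.** *(a) If $\rho(G,G')\le t$, then $e^{-t}\Sigma\preceq\Sigma'\preceq e^t\Sigma$. (b) If $\Sigma\succeq\sigma I$ with $0<\sigma\le1$, and $\|\theta-\theta'\|\le\sigma/100$, then $\Sigma'\succ0$ and $\rho(G,G')\le1/4$.*

*Proof.* For (a), minimize over the constant term of $\ell$. For (b), write $\ell(x)=u\cdot(x-\mu)+b$, so that $\mathbb E_G\ell^2=u^T\Sigma u+b^2$. Then
$$\mathbb E_{G'}\ell^2-\mathbb E_G\ell^2=u^T(\Sigma'-\Sigma)u+2b\,u\cdot(\mu'-\mu)+(u\cdot(\mu'-\mu))^2,\tag{1}$$
which has absolute value at most $0.03\,\mathbb E_G\ell^2$. ∎

## 3 Moments and Gaussian mixture models

Suppose that a component of weight $w$ in one mixture has no counterpart within distance $s$ in another. We show that some moment then differs by at least $c_kws^m$. The linear dependence on $w$ is what will preserve the factor $1/\varepsilon$.

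An *exponential sum* is a function
$$F(t)=\sum_{i=1}^h a_i\exp(\mu_it+\gamma_it^2/2),\qquad h\le2k,$$
with real coefficients $a_i$ and real parameters $(\mu_i,\gamma_i)$. The *radius* of term $i$ is $r_i=\max(|\mu_i|,|\gamma_i|^{1/2})$.

**Lemma 3.1 (Isolating one term).** *Let $w>0$ and $0<s\le1$. Suppose that all $|\gamma_i|\le1$, that $r_1=0$ and $a_1\ge w$, and that the negative coefficients of terms with $r_i\le s$ have total absolute value at most $w/2$. Then*
$$\max_{0\le l\le D}|F^{(l)}(0)|\ge c_kws^m .$$

*Proof.* Write $[F]=\max_{0\le l\le m}|F^{(l)}(0)|$ and $\ell_i(t)=\mu_i+\gamma_it$. The operator
$$\mathcal D=(\partial-\ell_h)^{2^{h-1}}\cdots(\partial-\ell_2)^2(\partial-\ell_1)$$
annihilates $F$. Indeed, the first $2^{i-1}-1$ factors multiply term $i$ by a polynomial of degree less than $2^{i-1}$, and the next $2^{i-1}$ factors differentiate that polynomial to zero. The order of $\mathcal D$ is $J=2^h-1<4^k$.

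We prove three facts about sequences of sums, passing to subsequences freely.

*Step 1. If $F_n\ne0$ have convergent parameters, then along a subsequence $F_n/[F_n]$ converges locally uniformly on $\mathbb C$ to a nonzero function annihilated by the limit of $\mathcal D$.*

Write $\mathcal D=(\partial-L_J)\cdots(\partial-L_1)$. Put $y_1=F_n$ and $y_{j+1}=(\partial-L_j)y_j$, so that $y_{J+1}=0$. The vector $y=(y_1,\dots,y_J)$ solves a linear system $y'=A_n(t)y$ with $\|A_n(t)\|=O(1+|t|)$, uniformly in $n$.

Rescale $F_n$ so that $\|y(0)\|=1$. Grönwall's inequality along rays gives $\|y(t)\|\le be^{b|t|^2}$, with $b$ independent of $n$. By Montel's theorem a subsequence converges to a nonzero solution of the limiting system. Its first coordinate $F$ is nonzero, because it determines the others. It remains to show that $[F]>0$.

Take a large constant $V$. The functions $f_n=\sum_ia_i\mathcal N(\mu_i,V+\gamma_i)$ have Fourier transforms $F_n(\mathrm it)e^{-Vt^2/2}$. By the growth bound and Cauchy's estimates, these converge in the Schwartz topology. Hence $f_n$ converges to a nonzero real Schwartz function $f$ with transform $F(\mathrm it)e^{-Vt^2/2}$.

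By Theorem 2.3, each $f_n$ changes sign at most $m$ times, and so does $f$. There is therefore a nonzero polynomial $P$ of degree at most $m$ with $Pf\ge0$, and then $\int Pf>0$. So some moment of $f$ of order at most $m$ is nonzero, which gives $[F]>0$. Taking a constant sequence shows that $[F]>0$ for every nonzero exponential sum.

*Step 2. Let $P_n\neq0$ and $H_n$ have at most $2k$ terms together. Suppose the parameters of $P_n$ tend to $(0,0)$ and those of $H_n$ tend to nonzero limits. Then $\liminf\,[P_n+H_n]/[P_n]>0$.*

Otherwise we may assume $[P_n]=1$ and $[P_n+H_n]\to0$. By Step 1, $P_n$ tends to a nonzero function $P$ annihilated by a power of $\partial$, that is, a polynomial. Step 1 also gives $P_n+H_n\to0$ locally uniformly. Thus $H_n\to-P$, and $P$ is annihilated by a product of operators $\partial-\ell$ with $\ell\ne0$. Each of these is injective on polynomials, a contradiction.

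*Step 3. Suppose $P_n\ne0$ has convergent parameters, while every term of $H_n$ has $|\mu_i|\to\infty$ and $|\gamma_i|\le1$. Then*
$$\liminf\ \max_{l\le D}|(P_n+H_n)^{(l)}(0)|\,/\,[P_n]>0 .$$

We may assume $[P_n]=1$ and $P_n\to P$. In the annihilator of $H_n$, replace each factor by its scalar multiple $1+(\gamma_it-\partial)/\mu_i$. The resulting operator $\mathcal E_n$ tends coefficientwise to the identity. So $[\mathcal E_n(P_n+H_n)]=[\mathcal E_nP_n]\to1$. As $\mathcal E_n$ has bounded coefficients and order below $4^k$, the claim follows.

*Step 4.* Suppose the lemma fails. Then there is a sequence of instances with $w=1$ and $\max_{l\le D}|F^{(l)}(0)|=o(s^m)$. Along a subsequence, choose scales
$$s=s_0\ll s_1\ll\dots\ll s_b\asymp1$$
so that each radius is $o(s)$, is comparable to some $s_l$, or tends to infinity. Let $F_{-1}$ collect the terms of radius $o(s)$, and $F_l$ those of radius $O(s_l)$.

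Put $[G]_r=[G(\cdot/r)]$. This rescaling divides all radii by $r$, and
$$[G]_{r'}\ge(r/r')^m[G]_r\qquad(r\le r').$$
The hypothesis gives $[F_{-1}]_{s_0}\ge F_{-1}(0)\ge1/2$ eventually. Step 2, applied at scale $s_l$, gives $[F_l]_{s_l}=\Omega([F_{l-1}]_{s_l})$. Chaining these inequalities yields $[F_b]=\Omega(s^m)$. Step 3 adds the remaining terms and contradicts the choice of the sequence. ∎

A *narrow mixture* is a nonnegative combination of at most $k$ Gaussians with $0\preceq\Sigma\preceq I$. Its means and total mass are unrestricted.

**Lemma 3.2 (Matching a component).** *Let $\nu,\nu'$ be narrow mixtures in dimension at most $2k+2$ whose moments of degrees $0,\dots,D$ differ by at most $\delta$. Let $\theta=(\mu,\Sigma)$ be a component of $\nu$ with weight at least $w$ and $\|\mu\|_\infty\le2$. If $s=C_k(\delta/w)^{1/m}\le1$, then $\nu'$ has a component $\theta'$ of weight at least $w/(2k)$ with $\|\theta-\theta'\|_\infty\le s$.*

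*Proof.* There is a unit vector $u$ such that every component $\theta'$ of $\nu'$ satisfies
$$\max\big(|u\cdot(\mu'-\mu)|,\ |u^T(\Sigma'-\Sigma)u|\big)\ge c_k'\|\theta'-\theta\|_\infty,$$
where $0<c_k'\le1$. To see this, normalize the nonzero differences. A generic $u$ makes every left side positive, and compactness makes the best such bound uniform.

Consider the exponential sum
$$F(t)=e^{-t\,u\cdot\mu-t^2u^T\Sigma u/2}\int e^{t\,u\cdot y}\,d(\nu-\nu')(y).$$
It has all $|\gamma_i|\le1$, and its derivatives of order at most $D$ at zero are $O_k(\delta)$. Components of $\nu'$ farther than $s$ from $\theta$ give terms of radius greater than $c_k's$.

If the other components of $\nu'$ had total weight below $w/2$, Lemma 3.1 would give $ws^m=O_k(\delta)$. This is false when the constant defining $s$ is large enough. So one of them has weight at least $w/(2k)$. ∎

## 4 Quantum learning of a GMM

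Like EM, the algorithm alternates between computing weighted averages and updating a list of Gaussians. The weights are Gaussian windows, because multiplying by a window turns a mixture into another mixture. The update matches moments. We first track heavily smoothed components, and halve the smoothing at each iteration.

### 4.1 Algorithm and analysis

**Algorithm 1.**

*Require:* quantum access, an initial Gaussian $G_0$, a range $B$, and accuracy $\varepsilon$.

1. Use coordinates in which $G_0=\mathcal N(0,I)$. Set $\lambda=100e^B$ and $\mathcal L=\{\mathcal N(0,\lambda I)\}$.
2. While $\lambda>e^{-B}$:
   - **Expectation.** Estimate windowed moments around each member of $\mathcal L$ (Lemma 4.1).
   - **Matching.** Compute candidate components from those moments (Lemma 4.2).
   - **Annealing.** Halve $\lambda$, and replace $\mathcal L$ by at most $k$ smoothed candidates (Lemma 4.3).
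3. Run Expectation and Matching once more, keeping all nondegenerate candidates.
4. Fit $p$ in the span of these Gaussians times polynomials of degree below $2m$ (Lemmas 4.4 and 4.5).

#### 4.1.1 Expectation

Given a reference Gaussian $\widehat G$, choose affine coordinates $y$ in which $\widehat G=\mathcal N(0,I/(3d))$. In Lemmas 4.1 and 4.2, all parameters refer to these coordinates. Call $G_j$ *visible* if $\mathbb E_{G_j}\|y\|^2\le1$.

**Lemma 4.1 (Windowed moments).** *The measure $\nu=e^{-\|y\|^2/2}p$ is a narrow mixture. A component $(\mu,\Sigma)$ of $p$ becomes*
$$\mu'=(I+\Sigma)^{-1}\mu,\qquad\Sigma'=I-(I+\Sigma)^{-1},\tag{2}$$
*and its weight is multiplied by some $Z\le e^{-\|\mu'\|^2/2}$. For a visible component, $Z\ge1/2$, $\|\mu'\|\le1$ and $\Sigma'\preceq I/2$.*

*All moments of $\nu$ of degree at most $D$ that involve at most $2k+2$ coordinates can be estimated to within $\delta$ by $K$ statistical queries of tolerance $c_k\delta$.*

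*Proof.* Completing the square gives (2) and
$$Z=\det(I+\Sigma)^{-1/2}\exp\big(-\tfrac12\mu'^T(I+\Sigma)\mu'\big).$$
A visible component has $\|\mu\|^2+\operatorname{tr}\Sigma\le1$, and Jensen's inequality gives $Z\ge e^{-1/2}$. There are at most $C_kd^{2k+2}$ functions $y^\alpha e^{-\|y\|^2/2}$ to average, each bounded by $C_k$. ∎

#### 4.1.2 Matching

**Lemma 4.2 (Computing candidates).** *From these estimates we can compute, in time $K\,\mathrm{polylog}(1/\delta)$, a list $\mathcal C$ of at most $K$ parameters and, for any given $w>0$, a sublist $\mathcal C(w)$. Put $\xi(w)=C_kd(\delta/w)^{1/m}$. Whenever $\xi(w)\le1$, the following hold in the norm $\|\cdot\|$.*

*(a) Every visible component of weight at least $w$ is within $\xi(w)$ of a member of $\mathcal C(w)$.*

*(b) Every member of $\mathcal C(w)$ is within $\xi(w)$ of a component of $p$.*

*Proof. Small fits.* For each nonempty $S\subseteq[d]$ with $|S|\le2k+2$, find a narrow mixture $\nu_S$ on $\mathbb R^S$ whose moments of degree at most $D$ are within $3\delta$ of the estimates.

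This is a polynomial system whose size and degree depend only on $k$. By the bound on $Z$, deleting the components of $\nu$ with $\|\mu'\|>C_k/\delta$ changes each moment by at most $\delta$. So there is a solution of tolerance $2\delta$ with weights in $[0,1]$ and means bounded by $C_k/\delta$. Apply Theorem 2.4 with $O_k(\log(1/\delta))$ bits, and round into the set of narrow mixtures. This gives $\nu_S$, whose moments are within $4\delta$ of those of the true marginal.

Call a component of $\nu_S$ *eligible* if its weight is at least $w/(4k)$ and its mean has sup norm at most $2$. Let $\theta_j$ denote the parameters of $\nu$, and let $s=C_k(\delta/w)^{1/m}$. We choose the constant in $\xi$ last, so that $\xi(w)\le1$ implies $14ds\le1/12$. Lemma 3.2, applied in both directions, gives two facts in the sup norm:

- If $G_j$ is visible and $w_j\ge w$, then $\theta_j|_S$ is within $s$ of an eligible component of $\nu_S$.
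- Every eligible component of $\nu_S$ is within $s$ of some $\theta_j|_S$.

*Gluing.* For each $S$ with $|S|\le2k$ and each eligible component $a$ of $\nu_S$, form a candidate as follows. For every pair $\alpha\le\beta$, take the eligible component $b$ of $\nu_{S\cup\{\alpha,\beta\}}$ whose restriction to $S$ is nearest to $a$. Copy its covariance entry $(\alpha,\beta)$, and its mean entry when $\alpha=\beta$. Abandon the candidate if some $b$ does not exist.

Fix a visible $G_j$ with $w_j\ge w$. Choose $S$ to contain, for every $j'\ne j$, the indices of a largest entry of $\theta_j-\theta_{j'}$. Choose $a$ within $s$ of $\theta_j|_S$. By the first fact, each selected $b$ is within $2s$ of $a$ on $S$. By the second, $b$ is within $s$ of the restriction of some $\theta_{j'}$. The choice of $S$ gives
$$\|\theta_j-\theta_{j'}\|_\infty=\|(\theta_j-\theta_{j'})|_S\|_\infty\le4s.$$
Hence this candidate is within $5s$ of $\theta_j$ in every entry.

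*Checking.* Keep a candidate $\hat\theta$ only if, for every $S$ with $|S|\le2k$, its restriction is within $6s$ of an eligible component of $\nu_S$. The candidate just constructed passes. For any $\hat\theta$ that passes, let $S$ contain the indices of a largest entry of each $\hat\theta-\theta_j$. The second fact shows that $\|\hat\theta-\theta_j\|_\infty\le7s$ for some $j$.

*Removing the window.* Discard candidates unless $\|\mu'\|\le2$ and $\|\Sigma'\|\le2/3$. The candidates constructed for visible components survive. Each candidate that has passed both tests lies, together with its nearby $\theta_j$, in the set $\{\|\mu'\|\le3,\ \|\Sigma'\|\le3/4\}$. On this set the inverse of (2),
$$\mu=(I-\Sigma')^{-1}\mu',\qquad\Sigma=(I-\Sigma')^{-1}-I,$$
is Lipschitz in $\|\cdot\|$ with an absolute constant. Apply it to obtain $\mathcal C(w)$. This proves (a) and (b).

The gluing step depends on $w$ only through the set of eligible components, which takes at most $K$ values. Let $\mathcal C$ be the union of the results over these values, with the checking step omitted. ∎

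#### 4.1.3 Annealing

The *relative distance* of $G$ from $\widehat G$ is their parameter distance in coordinates where $\widehat G=\mathcal N(0,I)$.

**Lemma 4.3 (Locating the components).** *Let $G_0$, $B\ge2$ and $w_0\in(0,1/2]$ be given. Steps 1–3 use $KB$ statistical queries of tolerance $w_0/K$, and additional time $KB\,\mathrm{polylog}(1/w_0)$. They return at most $K$ Gaussians. Every $G_j$ with $w_j\ge w_0$ and $\rho(G_j,G_0)\le B$ has relative distance at most*
$$\tfrac14(w_0/w_j)^{1/m}\tag{3}$$
*from one of them.*

*Proof.* Call such components *targets*. Choose $\delta=w_0/(C_kd^{2m})$ so that $\xi(w)\le(c/d)(w_0/w)^{1/m}$ for a sufficiently small $c$. Write $G^\lambda$ for $G$ with $\lambda I$ added to its covariance, in the coordinates of Step 1.

We maintain the following invariant: $|\mathcal L|\le k$, and each target satisfies $\rho(G_j^\lambda,\widehat G)\le1$ for some $\widehat G\in\mathcal L$. It holds initially by (1), because targets have $\|\mu_j\|^2\le e^B$ and $\Sigma_j\preceq e^BI$.

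In one iteration, compute $\mathcal C(w_0)$ for each $\widehat G\in\mathcal L$. For every $G$ in this list, retain $G^{\lambda/2}$ if it is nondegenerate and $\rho(G^{\lambda/2},\widehat G)\le2$. By Claim 2.5(a), a retained Gaussian has covariance at least $I/(3e^2d)$ in the $y$-coordinates. Lemma 4.2(b) and Claim 2.5(b) then place it within $\rho$-distance $1/4$ of some $G_j^{\lambda/2}$.

Conversely, let $G_j$ be a target and $\widehat G$ its reference. It is visible, since
$$\mathbb E_{G_j}\|y\|^2\le\mathbb E_{G_j^\lambda}\|y\|^2\le e/3<1 .$$
Also $\rho(G_j^{\lambda/2},\widehat G)\le1+\log2<7/4$. By Lemma 4.2(a) and Claim 2.5, some smoothed candidate is within $1/4$ of $G_j^{\lambda/2}$, and it is retained.

Let the new $\mathcal L$ be a maximal set of retained Gaussians with pairwise distances greater than $1/2$. No two members are within $1/4$ of the same $G_j^{\lambda/2}$, so there are at most $k$. Every smoothed target is within $3/4$ of a member. This restores the invariant.

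After $O(B)$ iterations, $\lambda I\preceq\Sigma_j$ for every target, so $\rho(G_j,G_j^\lambda)\le\log2$. Each target is then visible from its reference, and has covariance at least $I/(3e^2d)$ in those coordinates. Apply Lemma 4.2(a) with $w=w_j$. The full list $\mathcal C$ contains a Gaussian from which $G_j$ has relative distance at most $Cd\,\xi(w_j)$. This gives (3). ∎

#### 4.1.4 Estimating the density

The error in (3) is only an $m$-th root of the query tolerance. A polynomial correction restores a linear rate.

**Lemma 4.4 (Polynomial correction).** *Suppose a list of $K$ Gaussians satisfies (3) for every component of weight at least $w_0$. Let $\varphi=(\varphi_1,\dots,\varphi_N)$ consist of the products $\widehat Gh$, where $\widehat G$ is in the list and $h$ is an orthonormal Hermite polynomial for $\widehat G$ of degree below $2m$. Then $N\le K$, and some vector $c^*$ satisfies*
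$$\|c^*\|_2\le2,\qquad\|p-c^*\cdot\varphi\|_1\le2kw_0 .$$

*Proof.* Take $\widehat G=\mathcal N(0,I)$ and $G=\mathcal N(\mu,I+\Delta)$ with $\|\mu\|+\|\Delta\|_F\le r\le1/4$. Gaussian integration gives
$$\|G/\widehat G\|_{L^2(\widehat G)}^2=\det(I-\Delta^2)^{-1/2}\exp\big(\mu^T(I-\Delta)^{-1}\mu\big)\le4 .$$
The Hermite coefficients of $G/\widehat G$ have generating function $\exp(t\cdot\mu+t^T\Delta t/2)$. Replacing $(\mu,\Delta)$ by $(z\mu,z^2\Delta)$ therefore multiplies the coefficients of degree $l$ by $z^l$.

For $z=(4r)^{-1/2}\ge1$, the displayed bound still applies to the new parameters. So the part of $G/\widehat G$ of degree at least $2m$ has norm at most $2(4r)^m$. With $r$ as in (3), truncation approximates $w_jG_j$ to within $2w_0$ in $L^1$, using coefficients of norm at most $2w_j$. Sum over $j$, omitting the components lighter than $w_0$. ∎

The functions $\varphi_i$ may be almost linearly dependent. We use Lewis weights to construct bounded test functions adapted to their span.

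**Lemma 4.5 (Fitting in a known span).** *Suppose $\|p-c^*\cdot\varphi\|_1\le\eta\le1/2$ and $\|c^*\|\le2$. With $N$ statistical queries of tolerance $\eta$, and quantum time $\mathrm{poly}(N,d)\,\widetilde O(1/\eta)$, we can find $\hat c$ such that $\|p-\hat c\cdot\varphi\|_1\le CN\eta$, with probability $0.99$.*

*Proof.* The vector $\varphi(x)$ never vanishes. For an $N\times N$ matrix $H\succ0$, put
$$b=H^{-1/2}\varphi,\qquad g=\frac b{\|b\|},\qquad\Psi(H)=\int\frac{\varphi\varphi^T}{\|b\|},\qquad\Gamma(H)=\Psi(H)+\eta^2I .$$

*Choosing $H$.* The map $\Psi$ is monotone and satisfies $\Psi(tH)=\sqrt t\,\Psi(H)$, so it is continuous. Since $\operatorname{tr}\Psi(I)\le N$, the matrix $H_0=4N^2I$ satisfies $\Gamma(H_0)\preceq H_0$. The iterates of $\Gamma$ from $H_0$ therefore decrease to a fixed point $H_*\succeq\eta^2I$.

Let $M=\int g\varphi^T=H^{-1/2}\Psi(H)$. Each entry is an expectation $\mathbb E_{\widehat G}[g_ih]$ of a variable with second moment at most $1$. Theorem 2.2 gives $\widetilde M$ with $\|\widetilde M-M\|\le\eta/200$ within the stated time, without using the dataset.

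Let $\widetilde\Psi$ be the symmetric part of $H^{1/2}\widetilde M$. If $H\succeq H_*/2$, then $\widetilde\Psi-\Psi(H)$ lies between $-0.01H$ and $0.01H$. Starting from $H_0$, repeat
$$H\leftarrow\tfrac12(H+\widetilde\Psi+\eta^2I).$$
If $H_*/2\preceq H\preceq\beta H_*$ with $\beta\ge4$, then $H_*/\sqrt2\preceq\Gamma(H)\preceq\sqrt\beta H_*$. So the new matrix lies between $H_*/2$ and $0.76\beta H_*$. After $O(\log(N/\eta))$ steps we have $H_*/2\preceq H\preceq4H_*$, and hence
$$H/6\preceq\Gamma(H)\preceq4H .$$

*Stability.* For this $H$ we have $\int\|b\|=\operatorname{tr}(H^{-1}\Psi)\le4N$. Cauchy–Schwarz gives $\|v\cdot\varphi\|_1^2\le4N\,v^T\Psi v$ for every $v$. Moreover,
$$6M^TM\succeq\Psi(\Psi+\eta^2I)^{-1}\Psi\succeq\Psi-\eta^2I .$$
Together these give
$$\|v\cdot\varphi\|_1^2\le24N\big(\|Mv\|^2+\eta^2\|v\|^2\big).\tag{4}$$

*Fitting.* Estimate the $N$ coordinates of $\mathbb E_pg$, obtaining $\tilde z$. Let $\hat c$ minimize
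$$\|\widetilde Mc-\tilde z\|^2+\eta^2\|c\|^2 .$$
Since $\|g\|=1$ pointwise, $\|\mathbb E_pg-Mc^*\|\le\eta$. The objective is thus $O(N\eta^2)$ at $c^*$, and so also at $\hat c$. For $v=\hat c-c^*$, both $\|Mv\|$ and $\eta\|v\|$ are therefore $O(\sqrt N\eta)$. Now apply (4). ∎

#### 4.1.5 The main theorem

**Theorem 4.6 (Quantum learning of a GMM).** *Let $p$ be a mixture of at most $k$ Gaussians with positive definite covariances in $\mathbb R^d$, with $d\ge2$, and let $0<\varepsilon\le1/2$. Each of the following can be done with probability at least $0.9$, using $T$ queries to a dataset of $n\ge T^2$ rows.*

*(a) With $T=C_kd^{O(k)}\varepsilon^{-1}\log^2(1/\varepsilon)$ and unrestricted classical computation, output a $k$-component GMM within total variation distance $\varepsilon$ of $p$.*

*(b) Suppose $B\ge2$ is given and $\|\mu_j\|,\|\Sigma_j\|,\|\Sigma_j^{-1}\|\le e^B$ for all $j$. With $T=C_kd^{O(k)}\varepsilon^{-1}B\log B$, and in time $T\cdot\mathrm{polylog}(1/\varepsilon)$, output $\hat p$ with $\|\hat p-p\|_1\le\varepsilon$. Here $\hat p$ is a sum of $C_kd^{O(k)}$ Gaussians times polynomials of degree below $8k$. With unrestricted classical computation, the same query bound suffices to output a $k$-component GMM.*

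*Proof.* In (b), the hypotheses imply $\rho(G_j,\mathcal N(0,I))\le4B$. Apply Lemma 4.3 with this starting point and range. The bound $\bar N=K$ on $N$ in Lemma 4.4 does not depend on $w_0$. We may therefore take $w_0=\varepsilon/(Ck\bar N)$. Lemmas 4.4 and 4.5, with $\eta=2kw_0$, then give $\|\hat p-p\|_1\le\varepsilon/2$.

In total there are $KB$ statistical queries. Each has tolerance at least $\varepsilon/K$ and a function computable in time $K$. Lemma 2.1 gives the claimed costs.

To output a GMM, search for any $k$-component mixture within $\varepsilon$ of $\hat p$ in $L^1$. One exists, namely $p$, and every such mixture is within total variation distance $\varepsilon$ of $p$.

For (a), first apply Lemma A.1. It reads $C_kd\,w_0^{-1}\log(1/w_0)$ rows and returns at most $k$ starting points, with range $B=O(\log(k/w_0))$. Run Lemma 4.3 from each of them on fresh rows, take the union of the lists, and finish as above. ∎

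## 5 Lower bound

We first treat a general family of small perturbations of a distribution $q$. Inner products and unmarked function norms are those of $L^2(q)$.

**Lemma 5.1 (A hidden perturbation).** *Let $u$ be a random index. Suppose that $|f_u|\le1$, $\mathbb E_qf_u=0$, $\mathbb E_q|f_u|\ge a>0$, and*
$$\mathbb E_u|\langle f_u,g\rangle|^2\le\tau^2\|g\|^2\quad\text{for all }g,\tag{5}$$
*where $\tau\le ca$. Let $p_u=(1+\eta f_u)q$ with $0<\eta\le1/8$. For every $n$, an algorithm that learns $p_u$ to $L^1$ error $\eta a/3$ with probability $2/3$ needs*
$$T\ge c\min\left\{\frac{\tau^{-1/4}}{\eta},\ \frac1{\eta^2\log^2(1/\eta)}\right\}$$
*queries.*

*Proof.* Suppose $T$ is smaller. Put $R=C_0(1+\eta T)^2$ for a large constant $C_0$, and $\beta=2\log(2R)$. For small enough $c$,
$$T\beta^2\eta^2\le1,\qquad T\eta\beta R\tau\le1.\tag{6}$$

*Recording the queries.* In the Fourier basis of the answer register, a query multiplies each basis state by a phase $\chi(x_i)$. The index $i$ and the function $\chi$ depend on the basis state.

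For $P\in\{q,p_u\}$, expand the algorithm's state as $\psi(x)=\sum_{S\subseteq[n]}\psi_S(x_S)$, where $\psi_S$ has $P$-mean zero in each of its variables. This orthogonal expansion represents the state as a unit vector $\Phi^P=(\psi_S)_S$ in $\mathcal H_P=\bigoplus_SL^2(P^S)$, with values in the algorithm's space. Operations other than queries act only on those values.

Fix a basis state that queries $i$, a set $S\not\ni i$, and a value of $x_S$. The corresponding coordinates
$$(\alpha,g)=\big(\psi_S(x_S),\ \psi_{S\cup\{i\}}(x_S,\cdot)\big)$$
form a *fibre*. The query maps it to $(\alpha',g')$, where $\alpha'+g'=\chi\cdot(\alpha+g)$ and $\mathbb E_Pg'=0$. Extend this to a unitary $U_P$ on all of $\mathcal H_P$ by letting it fix the constant part of $g$.

Let $\Phi_t$ be the state under $q$ after $t$ queries. Its squared amplitudes define a distribution on $(S,x_S)$. Draw $u$ independently, write $\mathbb E_t$ and $\Pr_t$ for the joint law, and set
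$$\Lambda=\sum_{i\in S}\log(1+\eta f_u(x_i)).$$

*The recorded likelihood ratio stays bounded.* Let $W(z)=(1/\cosh(\beta z)+1/R)^{-1}$. Then $W\le R$, $|W'|\le\beta W$ and $|W''|\le C\beta^2W$. Also $W(0)\le1$, and $W(z)\ge R/2$ for $|z|\ge1/2$.

A fibre of mass $M=|\alpha|^2+\|g\|^2$ contributes
$$W(\Lambda)|\alpha|^2+\mathbb E_q\big[W(\Lambda+\log(1+\eta f_u))\,|g|^2\big]$$
to $\mathbb E_tW(\Lambda)$, before averaging over $u$. Since $\beta\eta\le1$, this contribution is at least $e^{-2}W(\Lambda)M$.

A query preserves $M$, and $|\alpha+g|=|\alpha'+g'|$ pointwise. So
$$h:=|g'|^2-|g|^2=|\alpha|^2-|\alpha'|^2+2\operatorname{Re}(\bar\alpha g)-2\operatorname{Re}(\bar\alpha'g')$$
satisfies $\|h\|\le3M$. By Taylor's theorem, the contribution changes by at most
$$\eta\beta R\,|\langle f_u,h\rangle|+C\beta^2\eta^2W(\Lambda)M .$$
The function $h$ does not depend on $u$. Averaging with (5) and summing over fibres gives
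$$\mathbb E_{t+1}W(\Lambda)\le(1+C\beta^2\eta^2)\,\mathbb E_tW(\Lambda)+3\eta\beta R\tau .$$
By (6) and Markov's inequality,
$$\Pr\nolimits_t[\,|\Lambda|\ge1/2\,]\le C/R\qquad(t\le T).\tag{7}$$

*Comparing the two runs.* Let $\kappa:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Regard $\widetilde\Phi_t=\kappa(\Lambda)\Phi_t$ as a vector of $\mathcal H_{p_u}$. On fibres where it is nonzero, before or after a query, $|\Lambda|\le3$. On those fibres, norms under $p_u$ are at most a constant times norms under $q$.

There are two errors when we compare $U_{p_u}\widetilde\Phi_t$ with $\widetilde\Phi_{t+1}$.

First, replace the cutoff on each fibre by the constant $\kappa(\Lambda)$, both before and after the query. This changes the fibre by $O(\eta\sqrt M)$, and changes nothing unless $|\Lambda|>1-2\eta$. Such fibres lie entirely within the event in (7). The mean squared error is therefore $O(\eta^2/R)$.

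Second, put $\gamma=\mathbb E_{p_u}g=\eta\langle f_u,g\rangle$ and $\gamma'=\eta\langle f_u,g'\rangle$. We have exactly
$$U_{p_u}(\alpha+\gamma,\ g-\gamma)=(\alpha'+\gamma',\ g'-\gamma').$$
So $U_{p_u}(\alpha,g)$ is within $\sqrt2(|\gamma|+|\gamma'|)$ of $(\alpha',g')$. By (5), the mean squared error is $O(\eta^2\tau^2)$.

The initial states agree, and the other operations commute with the cutoff. The triangle inequality over the $T$ queries gives
$$\big(\mathbb E_u\|\Phi_T^{p_u}-\widetilde\Phi_T\|_{\mathcal H_{p_u}}^2\big)^{1/2}\le C\eta T(R^{-1/2}+\tau)\le1/10.\tag{8}$$

*Success probability.* Fix an output $\hat p$ and put $g=\operatorname{sign}(\hat p-q)$. If $\|\hat p-p_u\|_1\le\eta a/3$, then $\|\hat p-q\|_1\ge2\eta a/3$, and hence $\langle f_u,g\rangle\ge a/3$. By (5), each fixed output is correct with probability at most $9\tau^2/a^2$ over $u$.

The run under $q$ is independent of $u$, and $\kappa(\Lambda)^2e^\Lambda\le e^2$. So the part of $\widetilde\Phi_T$ with a correct output has root mean square norm at most $3e\tau/a\le1/10$. By (8), the success probability is at most $1/25$, a contradiction. ∎

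**Theorem 5.2 (Lower bound for GMMs).** *Let $k\ge2$, $d\ge C_k$ and $\varepsilon\le c_k$. For any dataset size, learning $k$-component GMMs to total variation distance $\varepsilon$ with probability $2/3$ requires*
$$c_k\min\left\{\frac{d^{(k-1)/8}}{\varepsilon},\ \frac1{\varepsilon^2\log^2(1/\varepsilon)}\right\}$$
*quantum queries. This holds even if $\|\mu_j\|\le C_k$ and $I/2\preceq\Sigma_j\preceq I$, and even if the output need not be a GMM.*

*Proof.* Let $r=k-1$. Take the $r$-point Gaussian quadrature $(\omega_i,t_i)$ of $\mathcal N(0,1/2)$, and set $A=\sum_i\omega_i\mathcal N(t_i,1/2)$. Then $A$ agrees with $\mathcal N(0,1)$ on moments of degree below $2r$. The ratio $A/\mathcal N(0,1)$ is bounded and nonconstant. Choose $b_k\ge1$ so that
$$f=\frac{A/\mathcal N(0,1)-1}{b_k}$$
is bounded by $1$.

Let $q=\mathcal N(0,I)$, let $u$ be uniform on the unit sphere, and put $f_u(x)=f(u\cdot x)$. Then $a=\mathbb E_q|f_u|>0$ depends only on $k$, and
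$$p_u=\Big(1-\frac\eta{b_k}\Big)\mathcal N(0,I)+\frac\eta{b_k}\sum_{i=1}^r\omega_i\,\mathcal N\big(t_iu,\ I-\tfrac12uu^T\big)$$
is a mixture of the required form.

The Hermite expansion of $f$ has no terms of degree below $2r$, so $|\langle f_u,f_{u'}\rangle|\le|u\cdot u'|^{2r}$. The operator norm of $\mathbb E_u[f_u\otimes f_u]$ is at most its Hilbert–Schmidt norm, which is at most
$$\big(\mathbb E_{u,u'}|u\cdot u'|^{4r}\big)^{1/2}\le C_kd^{-r}.$$
Thus (5) holds with $\tau^2=C_kd^{-r}$. Apply Lemma 5.1 with $\eta=6\varepsilon/a$. ∎

## 6 Conclusions

Quantum access reduces the dependence on precision from $1/\varepsilon^2$ to $\widetilde O(1/\varepsilon)$ for learning any mixture of a fixed number of nondegenerate Gaussians. For fixed $k\ge2$, a sufficiently large fixed range $B$, large $d$ and $\varepsilon\le d^{-k}$, the quantum query complexity is $d^{\Theta(k)}/\varepsilon$.

The results have several limits. The constant $C_k$ comes from a compactness argument, and we give no explicit bound on it. The exponents of $d$ in the two bounds agree only up to a constant factor. The time-efficient algorithm needs the range $B$, and its output is not itself a GMM. Finally, the data are assumed to come from a mixture. We leave open the complexity of finding the best mixture for an arbitrary distribution.

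## A Supplementary Material

### A.1 Initialization without a range bound

**Lemma A.1 (Initialization).** *Let $0<w_0\le1/2$. From $C_kd\,w_0^{-1}\log(1/w_0)$ classical samples and unrestricted computation, we can find at most $k$ Gaussians with the following property, with probability $0.99$. Every component of weight at least $w_0$ is within $\rho$-distance $C\log(k/w_0)$ of one of them.*

*Proof.* Let $\mathcal A$ consist of the intersections of $k$ sets, each of the form $\{|\ell|\le1\}$ or $\{|\ell|>1\}$ with $\ell$ affine. Its VC dimension is at most $C_kd$. Put $\gamma=w_0/20$.

The relative-error VC theorem [24] says that, with $O(\mathrm{VC}(\mathcal A)\,\gamma^{-1}\log(1/\gamma))$ samples and probability $0.99$, the empirical measure $\tilde p$ satisfies
$$p(A)\le2\tilde p(A)+\gamma,\qquad\tilde p(A)\le2p(A)+\gamma\qquad\text{for all }A\in\mathcal A .$$
Choose any mixture $q$ of $k$ nondegenerate Gaussians $Q_i$ such that $\tilde p(A)\le2q(A)+2\gamma$ for all $A\in\mathcal A$. The mixture $p$ is one such choice. Return the $Q_i$. We have
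$$p(A)\le4q(A)+5\gamma\qquad\text{for all }A\in\mathcal A.\tag{9}$$

Suppose that $w_j\ge w_0$ and $\rho(G_j,Q_i)>t$ for every $i$. For each $i$ there is then an affine $\ell_i$ whose $L^2$ norm is at least $e^{t/4}$ under one of $G_j,Q_i$ and at most $e^{-t/4}$ under the other.

Every real Gaussian variable $Y$ with $\|Y\|_2>0$ satisfies $\Pr[|Y|\le z\|Y\|_2]\le Cz$. Together with Markov's inequality, this shows that $\{|\ell_i|\le1\}$ or its complement is a set $A_i$ with
$$G_j(A_i)\ge1-Ce^{-t/4},\qquad Q_i(A_i)\le Ce^{-t/4}.$$
Take $A=\bigcap_iA_i$ and $t=C'\log(k/w_0)$ with $C'$ large. Then $p(A)\ge w_0/2=10\gamma$ and $q(A)\le\gamma$, contradicting (9). ∎
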